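# Fidelity Estimation under Depolarizing SPAM Takes exp(Θ(n^{1/3})) Samples for Gapped Ground States and Shallow Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Donnell and Sharma estimate the Pauli error rates of an $n$-qubit channel from $\exp(O(n^{1/3}))$ unentangled experiments, under depolarizing state preparation and measurement (SPAM) errors of a known constant rate. We show that the same exponent governs interacting many-body targets in this noise model. The fidelity of an arbitrary state with the ground state of a known local Hamiltonian of constant gap can be estimated to constant precision from $\exp(O(n^{1/3}))$ copies, using only random single-qubit measurements. Neither commutativity nor geometric locality is needed. Conversely, *every* pure target requires $\exp(\Omega(n^{1/3}))$ depolarized copies, even with collective measurements. For the process fidelity and Pauli error rates of any constant-depth circuit, Clifford or not, used once per experiment, we obtain the tight bound $\exp(\Theta(n^{1/3}\ln^{2/3}(1/\epsilon)))$ for $2^{-n}\le\epsilon\le1/64$. At constant precision our algorithm is subexponential whenever the gap is $\omega(1/n)$, and we show that this fails at gap $1/n$.

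## 1 Introduction

Fidelity with an intended target is the standard figure of merit for a quantum state or gate. It is a global quantity, so it is hard to measure with imperfect equipment. If each qubit is misread with constant probability, then only an exponentially small fraction of shots are free of error, and the usual correction by inverting the noise can have exponentially large variance.

O'Donnell and Sharma [OS25] avoided this cost for one family of targets. A Pauli error rate is the process fidelity of a channel with a Pauli operator, and they estimate these rates under SPAM from $\exp(O(n^{1/3}))$ unentangled experiments. Their method depends on the target being a tensor product, which makes the problem classical. Most targets of experimental interest, such as entangling circuits and ground states of interacting systems, have no such structure. We ask what SPAM tolerance costs for these targets, and whether any target is cheaper than a tensor product.

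### 1.1 Our results

**Setup: the target.** A *$k$-local Hamiltonian* is an operator $H=\sum_X h_X$ on $n$ qubits, where $h_X$ is Hermitian and acts on a set $X$ with $1\le|X|\le k$. We always normalize so that
$$\sum_{X\ni j}\|h_X\|\le1\qquad\text{for every qubit }j.\tag{1}$$
The terms need not commute, and the interaction graph is arbitrary. We write $E_0$ for the least eigenvalue and $\Pi$ for the projector onto its eigenspace. We say $H$ has *gap at least $\Delta$* if it has no eigenvalue in $(E_0,E_0+\Delta)$.

The learner knows $H$ and receives independent copies of an unknown state $\rho$, about which nothing is assumed. The goal is to estimate $\operatorname{tr}(\Pi\rho)$. When the ground state $|\psi\rangle$ is unique, this is the fidelity $\langle\psi|\rho|\psi\rangle$.

**Setup: SPAM.** We use the noise model of [OS25]. Before measurement, each qubit undergoes the depolarizing channel $\mathcal N_r(A)=rA+(1-r)\operatorname{tr}(A)I/2$, with $r\in(0,1]$ known. We put $\delta=1-r$. When the unknown object is a channel, its input qubits undergo $\mathcal N_{r_{\rm prep}}$, its output qubits undergo $\mathcal N_{r_{\rm meas}}$, and $r=r_{\rm prep}r_{\rm meas}$.

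Throughout, "estimate to precision $\epsilon$" means additive error at most $\epsilon$ with probability at least $2/3$.

**Theorem 1.** *Fix $k$ and $r$. Let $H$ be $k$-local with gap at least $\Delta\in(0,1]$, and suppose a number $E\in[E_0-\Delta/20,\,E_0]$ is given. Let $0<\epsilon\le1/3$ and*
$$L=(n/\Delta^2)^{1/3}\ln^{4/3}(1/\epsilon).$$
*There is an algorithm that behaves as follows.*

- *It takes $\exp(O(L))$ copies of $\rho$ and measures each qubit, under SPAM, in a uniformly random Pauli basis.*
- *It estimates $\operatorname{tr}(\Pi\rho)$ to precision $\epsilon$.*
- *If $L\le n^{0.9}$, its postprocessing takes $\exp(O(L))$ arithmetic operations.*

*If the spectrum of $H$ lies in $\{E,E+\Delta,E+2\Delta,\dots\}$ and $\epsilon\ge2^{-n}$, the same holds with $L=(n/\Delta^2)^{1/3}\ln^{2/3}(1/\epsilon)$.*

The number $E$ can be computed from $H$, so supplying it matters only for the running time. The same data also locate $E_0$ to constant precision, with no gap assumption, whenever $\operatorname{tr}(\Pi\rho)$ is at least a known constant (Corollary 15).

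Our second result is a lower bound that holds for each target individually.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $n$, all $0<\delta<1$ and all $0<\epsilon\le1/64$, each of the following tasks needs at least*
$$\exp\big(c_0(\delta n)^{1/3}\ln^{2/3}(1/\epsilon)\big)$$
*samples at precision $\epsilon$.*

1. *For any given pure state $|\psi\rangle$: estimating $\langle\psi|\rho|\psi\rangle$ from copies of $\mathcal N_r^{\otimes n}(\rho)$.*
2. *For any given unitary $U$: estimating the process fidelity of a channel $\mathcal E$ with $U$ from uses of $\mathcal N_{r_{\rm meas}}^{\otimes n}\circ\mathcal E\circ\mathcal N_{r_{\rm prep}}^{\otimes n}$.*

*The learner may be adaptive and may use ancillas, quantum memory and collective measurements.*

For constant $k,\Delta,\delta$ and constant $\epsilon\le 1/64$, the sample complexity is therefore $\exp(\Theta(n^{1/3}))$ for every unique gapped ground state. Note that the noise in Theorem 2 is attached to each copy or channel use. The theorem does not cover a learner who can insert noiseless gates between the unknown object and the noise.

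For circuits we also match the dependence on $\epsilon$. The *Pauli error rates of $\mathcal E$ relative to $U$* are those of the channel $A\mapsto U^\dagger\mathcal E(A)U$. The rate of the trivial error is the process fidelity.

**Theorem 3.** *Fix $d$ and $r$. Let $U$ be a known depth-$d$ circuit of arbitrary two-qubit gates, let $\mathcal E$ be any channel, and let $2^{-n}\le\epsilon\le1/3$. The Pauli error rates of $\mathcal E$ relative to $U$ can be estimated to $\ell_\infty$ precision $\epsilon$, under SPAM, from*
$$m=\exp\big(O(n^{1/3}\ln^{2/3}(1/\epsilon))\big)$$
*experiments. Each experiment prepares a product of Pauli eigenstates, applies $\mathcal E$ once, and measures each qubit in a Pauli basis. If $\epsilon\ge2^{-\sqrt n}$, postprocessing takes $\operatorname{poly}(m)$ operations.*

The algorithm never applies $U^\dagger$ and does no twirling. Taking $U=I$ recovers the sample bound of [OS25] at constant SPAM rate.

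Finally, we examine targets that Theorem 1 does not make subexponential. Let $h(\delta)$ be the entropy in bits of $(1-\frac{3\delta}4,\frac\delta4,\frac\delta4,\frac\delta4)$, and let $\delta_*\approx0.252$ solve $h(\delta_*)=1$.

**Theorem 4.** *Fix $0<\delta<1$, and allow arbitrary measurements on copies of $\mathcal N_r^{\otimes n}(\rho)$.*

1. *For even $n$, there is a 2-local Hamiltonian with gap $1/n$ and a unique ground state for which fidelity estimation to precision $1/64$ needs $\exp(\Omega(n))$ copies.*
2. *For a Haar-random target, the following holds with probability $1-o(1)$. If $\delta<\delta_*$, then $\exp(O(n^{1/3}\ln^{2/3}n))$ copies suffice for precision $1/n$. If $\delta>\delta_*$, then precision $1/64$ needs $\exp(\Omega(n))$ copies.*

**Algorithm overview.** The algorithm of Theorem 1 has three stages.

*Stage 1: Snapshots.* Each measured copy is converted into a product operator $\mathbf s$ with mean $\rho$. This operator has trace one but is not positive (Section 3).

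*Stage 2: Partition functions.* We compute $\operatorname{tr}(\mathbf s\,e^{-\beta(H-E)})$ for several small values of $\beta$. We show that this number is always positive and has second moment at most $\exp(O(n\beta^2))$ (Section 4.1).

*Stage 3: Extrapolation.* A polynomial filter combines these high-temperature quantities into an estimate of the ground-space weight (Sections 4.2 and 4.3).

### 1.2 The connection with Population Recovery, and the difficulty of interactions

Suppose $H=\sum_j|1\rangle\langle1|_j$ and $\rho$ is diagonal. The task is then to estimate the probability of $0^n$ from noisy strings, which is the Individual Recovery step of Population Recovery. The solutions in [DOS17, PSW17, OS25] study the generating function of the Hamming weight. Noise acts on this function by an explicit substitution, which shows that its values near the point $1$ are cheap to estimate.

For general $H$, the natural generating function is $\operatorname{tr}(\rho\,e^{-\beta(H-E_0)})$, and there is no substitution formula. Single-qubit measurements do not commute with $H$. Moreover, the energy distribution of the noisy state is not determined by that of $\rho$. A direct bound on the estimator gives second moment $\exp(O(n\beta))$, which leads to $\exp(O(\sqrt n))$ samples.

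We remove the term linear in $\beta$. At high temperature the logarithm of the estimator is linear in $\beta$ up to an error $O(n\beta^2)$. So the square of the estimator at $\beta$ is comparable, outcome by outcome, with the estimator at $2\beta$. The latter has mean at most one, because $H-E_0\succeq0$.

### 1.3 Prior work, and our improvements

The closest work is [OS25], which builds on the reduction of Flammia and O'Donnell [FO21] and the bounds of [DOS17, PSW17]. These papers treat product targets. For such targets, Theorem 2 is essentially the lower bound of [DOS17, PSW17]. Its new content is that no entangled target is easier.

Direct fidelity estimation [FL11, SLP11] and local classical shadows [HKP20] apply to any pure target, with worst-case cost exponential in $n$. Acharya, Dharmavarapu, Liu and Yu [ADLY26] recently gave a Pauli-measurement bound that is sublinear in the dimension $2^n$. Our Stage 1 is the standard noise-corrected shadow [CYZF21, KG22] and its version for channels [KTCT23].

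For gapped targets, the mean energy gives an efficient *lower bound* on fidelity [CPF+10, HKSE17]. It does not give an estimate: for $H=\sum_j|1\rangle\langle1|_j$ and large $n$, the bound is vacuous once the ground state is mixed with 1% white noise. The best general estimate we can extract from earlier techniques combines shadows with a Chebyshev approximation to $\Pi$ (see, e.g., [KAAV17]). It uses $\exp(O(\sqrt{n/\Delta}))$ copies at constant precision. Theorem 1 has a smaller exponent whenever $\Delta=\omega(1/n)$, and this improvement applies also when there is no SPAM.

Several tools are borrowed. Lemma 11 is a standard high-temperature expansion in the style of [KP86]. Wild and Alhambra [WA23] develop such expansions for physical product states, and we need one for nonpositive product operators. We evaluate it by Barvinok's Taylor method [Bar16]. Lemma 13(b) follows the small-error search construction of [BCWZ99]. The threshold $\delta_*$ is the hashing threshold of [BDSW96].

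The constants in our upper bounds grow exponentially with $k$. Unlike the bound of [OS25], ours do not become polynomial as $\delta\to0$. We do not know whether the power $4/3$ in Theorem 1, or the dependence on $\Delta$ strictly between $1/n$ and $1$, is optimal.

## 2 Preliminaries

### 2.1 Quantum preliminaries

We write $\sigma_0,\dots,\sigma_3$ for the Pauli matrices and $\sigma_C=\bigotimes_j\sigma_{C_j}$ for $C\in\{0,1,2,3\}^n$. The number of nonzero symbols in $C$ is $|C|$, and $\sigma_{B\oplus C}$ equals $\sigma_B\sigma_C$ up to phase. We abbreviate $|\psi\rangle\langle\psi|$ to $\psi$. Random variables are in boldface.

Let $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. For an $n$-qubit unitary $W$, put $|W\rangle=(W\otimes I)|\Phi\rangle^{\otimes n}$. The Choi state of a channel is $J(\mathcal E)=(\mathcal E\otimes\mathrm{id})(\Phi^{\otimes n})$. The Pauli error rates of $\mathcal E$ relative to $U$ are
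$$\pi(C)=\langle U\sigma_C|J(\mathcal E)|U\sigma_C\rangle .$$
They form a probability distribution, since the vectors $|U\sigma_C\rangle$ are an orthonormal basis.

### 2.2 Polynomials

For a polynomial or power series, $\|\cdot\|_1$ denotes the sum of the absolute values of the coefficients. This norm is submultiplicative. For operators, $\|\cdot\|_1$ is the trace norm.

**Fact 5** (Markov and Bernstein; see [BE95]). *Suppose $Q$ has degree at most $D$ and maps $[0,1]$ into $[0,1]$. Then $|Q'|\le D^2$ on $[0,1]$, and $|Q(y)|\le7^D$ for complex $y$ with $|y|=1$. Consequently $\|Q\|_1\le(D+1)7^D\le14^D$.*

**Fact 6** (Ehlich–Zeller and Rivlin–Cheney; see [NS94]). *Suppose a real polynomial $P$ satisfies $b_1\le P(w)\le b_2$ for $w=0,1,\dots,W$, and $|P'(x)|\ge c$ for some $x\in[0,W]$. Then $\deg P\ge\sqrt{cW/(c+b_2-b_1)}$.*

### 2.3 Random matrices

The next fact is used only for Theorem 4.

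**Fact 7** ([Tro12]). *Let $A_i$ be $d_1\times d_2$ matrices and $\mathbf g_i$ independent standard real Gaussians. Put $v=\max\{\|\sum_iA_iA_i^\dagger\|,\|\sum_iA_i^\dagger A_i\|\}$. Then*
$$\Pr\Big[\Big\|\sum_i\mathbf g_iA_i\Big\|\ge t\Big]\le(d_1+d_2)e^{-t^2/(2v)}.$$

## 3 Modeling SPAM

Our algorithm uses the experiment only through the following notion.

**Definition 8.** A *$b$-snapshot* of a state $\rho$ is a random operator $\mathbf s=\bigotimes_j\mathbf s_j$ with $\mathbb E[\mathbf s]=\rho$, in which each $\mathbf s_j$ is a Hermitian one-qubit operator with $\operatorname{tr}\mathbf s_j=1$ and $\|\mathbf s_j\|_1\le b$.

**Proposition 9.** *Under SPAM, one copy of $\rho$ measured in random Pauli bases yields a $(3/r)$-snapshot of $\rho$.*

*Proof.* If qubit $j$ is measured with $\sigma_a$ and the outcome is $\pm1$, record $\mathbf s_j=\frac12(I\pm\frac3r\sigma_a)$. This has trace $1$ and trace norm $3/r$. For any one-qubit operator $A$,
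$$\frac13\sum_{a=1}^3\sum_\pm\operatorname{tr}\Big(\frac{I\pm\sigma_a}2\,\mathcal N_r(A)\Big)\frac{I\pm\frac3r\sigma_a}2=\frac12\sum_{a=0}^3\operatorname{tr}(\sigma_aA)\,\sigma_a=A .$$
The map $\rho\mapsto\mathbb E[\mathbf s]$ is the $n$th tensor power of this identity map. ∎

**Proposition 10.** *Under SPAM, one use of $\mathcal E$ with a product input and single-qubit measurements yields a $(3/r)$-snapshot of the $2n$-qubit state $J(\mathcal E)$.*

*Proof.* Choose each input qubit uniformly from the six states $\frac12(I\pm\sigma_a)$. The state actually prepared is $\boldsymbol\phi_j=\frac12(I\pm r_{\rm prep}\sigma_a)$. For the $j$th reference qubit, record $\mathbf s'_j=\frac12(I\pm\frac3{r_{\rm prep}}\sigma_a^T)$. Then
$$\mathbb E[\boldsymbol\phi_j\otimes\mathbf s_j']=\frac14\sum_{a=0}^3\sigma_a\otimes\sigma_a^T=\Phi.$$
Given the input, Proposition 9 provides a snapshot $\mathbf s$ of $\mathcal E(\bigotimes_j\boldsymbol\phi_j)$. Hence $\mathbb E[\mathbf s\otimes\mathbf s']=J(\mathcal E)$. Both $r_{\rm prep}$ and $r_{\rm meas}$ are at least $r$, which gives the norm bound. ∎

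## 4 Individual recovery for local Hamiltonians

In this section $k$ and $b\ge1$ are constants, and
$$\beta_*=\frac1{2ek(2b)^k}.$$

### 4.1 Generating functions

Fix one outcome $s$ of a $b$-snapshot and define $Z(z)=\operatorname{tr}(s\,e^{-zH})$. Since $s$ is not positive, we first have to show that $Z$ does not vanish near the origin.

**Lemma 11.** *On the disk $|z|<\beta_*$, the function $Z$ has an analytic logarithm $\sum_{i\ge1}c_iz^i$ whose coefficients are real and satisfy $|c_i|\le n\beta_*^{-i}$.*

*Proof.* For $T\subseteq[n]$, let $H_T=\sum_{X\subseteq T}h_X$ and $Z_T=\operatorname{tr}(s\,e^{-zH_T})$, so that $Z_\emptyset=1$. We prove by induction on $|T|$ that, for $|z|\le\beta_*$,
$$Z_T\ne0\qquad\text{and}\qquad\Big|\frac{Z_T}{Z_{T\setminus\{j\}}}-1\Big|\le\frac12\quad\text{for all }j\in T.\tag{2}$$

Fix $j\in T$ and set $X_0=\{j\}$. Call a sequence $(X_1,\dots,X_m)$ a *cluster* if the intersection graph of $X_0,X_1,\dots,X_m$ is connected. Its *support* is $S=X_0\cup\dots\cup X_m$. Expand
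$$Z_T=\sum_{m\ge0}\frac{(-z)^m}{m!}\sum_{X_1,\dots,X_m\subseteq T}\operatorname{tr}(s\,h_{X_1}\cdots h_{X_m}).$$
Each sequence splits uniquely into a cluster, possibly empty, and a subsequence whose sets avoid that cluster's support. The two parts act on disjoint qubits, so they commute. The trace factors over the two parts, because $s$ is a product of trace-one operators. Parts of lengths $m_1$ and $m_2$ can be interleaved in $\binom{m_1+m_2}{m_1}$ ways. Summing over the second part gives
$$Z_T=Z_{T\setminus\{j\}}+\sum_{m\ge1}\frac{(-z)^m}{m!}\sum_{\substack{\text{clusters}\\X_1,\dots,X_m\subseteq T}}\operatorname{tr}(s\,h_{X_1}\cdots h_{X_m})\,Z_{T\setminus S}.\tag{3}$$

For $m\ge1$ we have $|S|\le km$, so the trace in (3) has modulus at most $b^{km}\prod_i\|h_{X_i}\|$. The induction hypothesis, applied one qubit at a time, gives $|Z_{T\setminus S}|\le2^{km-1}|Z_{T\setminus\{j\}}|$.

Every cluster has a spanning tree on $\{0,\dots,m\}$, and there are $(m+1)^{m-1}\le e^mm!$ such trees. Root a fixed tree at $0$ and sum over the sets from the leaves inward. Each set must meet its parent, so by (1) each sum contributes a factor of at most $k$. Therefore
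$$\sum_{\text{clusters of length }m}\ \prod_i\|h_{X_i}\|\le(ek)^m\,m!.$$
Substituting these bounds in (3),
$$\Big|\frac{Z_T}{Z_{T\setminus\{j\}}}-1\Big|\le\frac12\sum_{m\ge1}\big(ek(2b)^k|z|\big)^m\le\frac12 .$$
This proves (2).

Now $Z=\prod_{j=1}^nZ_{[j]}/Z_{[j-1]}$. By (2), the principal logarithm of each factor is analytic and has modulus at most $\ln2$. The sum of these logarithms vanishes at $0$ and has modulus at most $n$. It is real on the real axis, since there each $Z_T$ is the trace of a product of two Hermitian operators. Cauchy's estimate now bounds the coefficients. ∎

In particular, for $0\le\beta\le\beta_*/2$ and $M\ge1$,
$$Z(\beta)>0\qquad\text{and}\qquad\Big|\ln Z(\beta)-\sum_{i=1}^Mc_i\beta^i\Big|\le2n(\beta/\beta_*)^{M+1}.\tag{4}$$

**Proposition 12.** *Let $\mathbf s$ be a $b$-snapshot of $\rho$, let $E\le E_0$, and put $\mathbf Y_\beta=\operatorname{tr}(\mathbf s\,e^{-\beta(H-E)})$. For $0\le\beta\le\beta_*/4$,*
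$$\mathbf Y_\beta>0,\qquad\mathbb E[\mathbf Y_\beta]=\operatorname{tr}(\rho\,e^{-\beta(H-E)})\le1,\qquad\mathbb E[\mathbf Y_\beta^2]\le e^{12n\beta^2/\beta_*^2}.$$

*Proof.* Positivity is part of (4). The formula for the mean follows from linearity and holds for all $\beta\ge0$. The mean is at most $1$ because $H-E\succeq0$.

Apply (4) with $M=1$ at $\beta$ and at $2\beta$. The linear terms cancel, leaving
$$2\ln Z(\beta)-\ln Z(2\beta)\le(4+8)\,n\beta^2/\beta_*^2 .$$
Thus $\mathbf Y_\beta^2\le e^{12n\beta^2/\beta_*^2}\,\mathbf Y_{2\beta}$ for every outcome. Take expectations. ∎

### 4.2 Polynomial filters

**Lemma 13.** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<\epsilon\le1/3$, $\ell=\ln(1/\epsilon)$ and $0<\eta\le1$. In each case below, there is a polynomial $Q$ that maps $[0,1]$ into $[0,1]$, has $Q(1)=1$, and meets the stated conditions.*

*(a) Its degree is at most $C_1\ell/\sqrt\eta$. It satisfies $Q(e^{-x})\ge1-\epsilon/4$ for $0\le x\le\eta/20$, and $Q(e^{-x})\le\epsilon/4$ for $x\ge\eta$.*

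*(b) Assume $\eta\lceil\ell\rceil\le1$. Its degree is at most $C_1\sqrt{\ell/\eta}$, and $Q(e^{-\eta j})\le\epsilon/4$ for every integer $j\ge1$.*

*Proof.* Define $F_d$ by
$$F_d(\sin^2\phi)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^2 .$$
This is a polynomial of degree $d-1$ that maps $[0,1]$ into $[0,1]$. It satisfies $F_d(0)=1$ and $F_d(v)\le1/(d^2v)$. By Fact 5, also $F_d(v)\ge1-(d-1)^2v$.

(a) Take $d=\lceil\sqrt{6/\eta}\,\rceil$ and $v=1-e^{-x}$. If $x\ge\eta$, then $v\ge\eta/2$ and so $F_d(v)\le1/3$. If $x\le\eta/20$, then $F_d(v)\ge1-6/20>2/3$. Set
$$Q(y)=\Pr\big[\mathrm{Bin}(N,F_d(1-y))>N/2\big].$$
This is a polynomial of degree at most $N(d-1)$. By Hoeffding's inequality, $N=O(\ell)$ suffices.

(b) Let $J=\lceil\ell\rceil$. For $1\le j\le J$, put $v_j=1-e^{-\eta j}\ge\eta j/2$ and $d_j=\lceil\pi/\sqrt{v_j}\,\rceil$. Then $\sin^2(\pi/d_j)\le v_j$, so
$$R_j(y)=F_{d_j}\big((1-y)\sin^2(\pi/d_j)/v_j\big)$$
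maps $[0,1]$ into $[0,1]$. It equals $1$ at $y=1$ and vanishes at $y=e^{-\eta j}$. The product of the $R_j$ has degree at most $\sum_{j\le J}\pi\sqrt{2/(\eta j)}=O(\sqrt{\ell/\eta})$.

Multiply this product by the polynomial from (a) with $\eta J$ in place of $\eta$. That factor handles every $j\ge J$, and it also has degree $O(\sqrt{\ell/\eta})$. ∎

### 4.3 Completing the proof of Theorem 1

We prove a statement that does not mention a gap. Write $\Pi_{\le x}$ and $\Pi_{<x}$ for the spectral projectors of $H$.

**Theorem 14.** *Let $H$ be $k$-local, and let $E\le E_0$, $0<\Delta\le1$, $0<\epsilon\le1/3$ and $0<\zeta\le1/3$ be given. Put $L=(n/\Delta^2)^{1/3}\ln^{4/3}(1/\epsilon)$. From $e^{O(L)}\ln(1/\zeta)$ independent $b$-snapshots of $\rho$, one can compute $\hat p$ such that, with probability at least $1-\zeta$,*
$$\operatorname{tr}(\rho\,\Pi_{\le E+\Delta/20})-\epsilon\ \le\ \hat p\ \le\ \operatorname{tr}(\rho\,\Pi_{<E+\Delta})+\epsilon.\tag{5}$$
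*If the spectrum lies in $\{E,E+\Delta,\dots\}$ and $\epsilon\ge2^{-n}$, one may take $L=(n/\Delta^2)^{1/3}\ln^{2/3}(1/\epsilon)$. In either case, if $L\le n^{0.9}$, the computation takes $e^{O(L)}$ operations per snapshot.*

*Proof.* Let $\ell=\ln(1/\epsilon)$. In both cases $L\ge\ell\ge1$ and $L\ge n^{1/3}$. If $L>n$, we average $\operatorname{tr}(\mathbf s\,\Pi_{<E+\Delta})$, which has modulus at most $b^n=e^{O(L)}$. So assume $L\le n$.

*Parameters.* Set
$$c=\Big(\frac{\beta_*}{4C_1}\Big)^2,\qquad\omega=\frac c{\sqrt{nL}},\qquad\eta=\omega\Delta .$$
In the general case $\eta=c\ell^2/L^2\le1$, and we take $Q$ from Lemma 13(a). In the equally spaced case $\eta=c\ell/L^2$, so $\eta\lceil\ell\rceil\le2c\le1$, and we take $Q$ from Lemma 13(b). Either way, the degree $D$ of $Q$ satisfies
$$D\le\frac{C_1L}{\sqrt c}=O(L),\qquad\frac{D\omega}{\beta_*}\le\frac14\sqrt{\frac Ln}\le\frac14 .\tag{6}$$

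*The estimator.* Write $Q(y)=\sum_iq_iy^i$ and let $\mathbf Y=\sum_iq_i\mathbf Y_{i\omega}$. Then
$$\mathbb E[\mathbf Y]=\operatorname{tr}\big(\rho\,Q(e^{-\omega(H-E)})\big).$$
By Lemma 13, this mean satisfies (5) with $\epsilon/4$ in place of $\epsilon$. Minkowski's inequality, Fact 5, Proposition 12 and (6) give
$$\sqrt{\mathbb E[\mathbf Y^2]}\le14^D\exp\big(6n(D\omega/\beta_*)^2\big)\le14^De^{L}=e^{O(L)}.$$
The median-of-means method therefore estimates $\mathbb E[\mathbf Y]$ within $\epsilon/2$, with failure probability at most $\zeta$, from $e^{O(L)}\epsilon^{-2}\ln(1/\zeta)$ snapshots. Finally, $\epsilon^{-2}\le e^{2L}$.

*Running time.* It is enough to compute each $\mathbf Y_{i\omega}$ with relative error $\epsilon/(4\cdot14^D)=e^{-O(L)}$. These variables are positive with mean at most $1$, so the added bias is at most $\epsilon/4$. The second-moment bound changes by a constant factor.

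If $L\le n^{0.9}$, then (6) gives $i\omega/\beta_*\le n^{-0.05}$. Hence (4) achieves the required accuracy with $M=O(1+L/\ln n)$. The coefficients $c_1,\dots,c_M$ are obtained from the moments $\operatorname{tr}(sH^i)$, $i\le M$, by taking a formal logarithm. To compute a moment, expand $H$ into $O(n^k)$ Pauli strings and multiply out. The trace of $s$ against a Pauli string is a product of $n$ numbers. The total cost is $n^{O(M)}=e^{O(L)}$. ∎

Under the hypotheses of Theorem 1, both projectors in (5) equal $\Pi$. Theorem 1 thus follows from Theorem 14 and Proposition 9.

The measurements do not depend on $H$ or $E$. One data set therefore serves $N$ choices of them at the cost of a factor $O(\log N)$. This lets us search for the ground energy, as Lin and Tong [LT22] do with data from controlled time evolution.

**Corollary 15.** *Fix $k$ and $r$. Let $H$ be any $k$-local Hamiltonian, and suppose $\operatorname{tr}(\Pi\rho)\ge\gamma$ for a known $\gamma\in(0,1]$. For $0<\Delta\le1$, one can estimate $E_0$ to precision $\Delta$ from*
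$$\exp\big(O((n/\Delta^2)^{1/3}\ln^{4/3}(3/\gamma))\big)$$
*copies of $\rho$, measured under SPAM in random Pauli bases.*

*Proof.* By (1), $|E_0|\le n$. Run Theorem 14 with $\epsilon=\gamma/3$ at $E=-n,\,-n+\Delta/20,\dots$, continuing up to $n$. Output the first $E$ with $\hat p\ge\gamma/2$. Choose $\zeta=\Theta(\Delta/n)$ so that, with probability at least $2/3$, (5) holds at all grid points $E\le E_0$. Points with $E\le E_0-\Delta$ then give $\hat p\le\gamma/3$, while the last point with $E\le E_0$ gives $\hat p\ge2\gamma/3$. So the output lies in $(E_0-\Delta,E_0]$. ∎

### 4.4 Pauli error estimation for shallow circuits

*Proof of Theorem 3.* Let $\Phi_j^a$ be the projector onto $(\sigma_a\otimes I)|\Phi\rangle$ on qubit $j$ and its reference qubit. For a prefix $B\in\{0,1,2,3\}^i$, define
$$H_B=2^{-d}\sum_{j\le i}(U\otimes I)\big(I-\Phi_j^{B_j}\big)(U^\dagger\otimes I).$$
Light cones in $U$ have size at most $2^d$. So each term acts on at most $2^d+1$ qubits, and each qubit lies in at most $2^d$ terms. In particular, (1) holds.

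The vector $|U\sigma_C\rangle$ is an eigenvector of $H_B$ with eigenvalue $2^{-d}\,\#\{j\le i:C_j\ne B_j\}$. Thus the spectrum is equally spaced, with $E=0$ and $\Delta=2^{-d}$. The ground-space weight of $J(\mathcal E)$ is the probability that $\mathbf C\sim\pi$ begins with $B$.

Apply Proposition 10 and Theorem 14 with precision $\epsilon/4$ and $\zeta=4^{-n-1}$. There are fewer than $4^{n+1}/3$ prefixes. So with probability at least $2/3$, one data set of the stated size estimates every prefix probability within $\epsilon/4$.

Now branch and prune as in [FO21]: extend each surviving prefix by one symbol, and retain the extensions whose estimate is at least $\epsilon/2$. A retained prefix has true probability at least $\epsilon/4$, so at most $4/\epsilon$ are retained at each length. Every $C$ with $\pi(C)\ge\epsilon$ survives to the end. Report the estimates of the final survivors, and zero for all other strings. This takes $O(n/\epsilon)$ calls to Theorem 14. If $\epsilon\ge2^{-\sqrt n}$, then $L=O(n^{2/3})$ and its running-time bound applies. ∎

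## 5 A lower bound for every target

We now prove Theorem 2. The hard instances are the target itself, damaged by a random number of the same events that make up the SPAM. All that the learner can observe is a function of the total number of events.

### 5.1 Reduction to a Poisson problem

Let $\mathcal M$ be the channel that completely depolarizes one uniformly random qubit. Then $\mathcal M(\sigma_C)=(1-|C|/n)\sigma_C$. Comparing eigenvalues gives
$$\mathcal N_r^{\otimes n}=\sum_{w\ge0}e^{-K}\frac{K^w}{w!}\mathcal M^w,\qquad K=n\ln(1/r)\ge\delta n.\tag{7}$$

*States.* Given a distribution $p$ on the nonnegative integers, let $\rho_p=\sum_wp_w\mathcal M^w(\psi)$. Its fidelity with $\psi$ is $\sum_wp_wa_w$, where
$$a_w=\sum_C2^{-n}\langle\psi|\sigma_C|\psi\rangle^2\,(1-|C|/n)^w .$$
Since $\psi$ is pure, the numbers $2^{-n}\langle\psi|\sigma_C|\psi\rangle^2$ sum to one. Also $a_1\le1/2$, because a state with one completely depolarized qubit has operator norm at most $1/2$. Therefore
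$$a_w=\mathbb E[\mathbf z^w]\quad\text{for a random }\mathbf z\in[0,1]\text{ with }\mathbb E[\mathbf z]\le1/2.\tag{8}$$
By (7), a copy of $\mathcal N_r^{\otimes n}(\rho_p)$ can be produced from one draw of $p*\mathrm{Poi}(K)$, without knowing $p$.

*Unitaries.* Write $\mathcal U$ for conjugation by $U$. At least one of $r_{\rm prep},r_{\rm meas}$ is at most $\sqrt r$. If it is $r_{\rm meas}$, take $\mathcal E_p=\sum_wp_w\mathcal M^w\circ\mathcal U$. Otherwise take $\mathcal E_p=\sum_wp_w\,\mathcal U\circ\mathcal M^w$.

The process fidelity is $\sum_wp_wa_w$ with $a_w=4^{-n}\sum_C(1-|C|/n)^w$, so (8) holds with $\mathbb E[\mathbf z]=1/4$. Each noisy use of $\mathcal E_p$ can be simulated from one draw of $p*\mathrm{Poi}(K)$, where now $K\ge\delta n/2$.

In both settings, any protocol with $m$ samples yields an estimator of $\sum_wp_wa_w$ from $m$ independent draws of $p*\mathrm{Poi}(K)$.

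### 5.2 The key lemma

**Lemma 16.** *Assume (8). Let $D\ge1$ be an integer and let $\kappa\ge400D^3$. There is a real polynomial $\mu$ with*
$$\|\mu\|_1=1,\qquad\mu(1)=0,\qquad\mathbb E[\mu(\mathbf z)]>\tfrac18,\qquad\big\|\mu(z)e^{\kappa(z-1)}\big\|_1\le2^{1-D}.$$

*Proof.* Put $W=6D^2$. Suppose a polynomial $P$ satisfies $|P(w)-a_w|\le1/8$ for $w=0,\dots,W$. Then $P(0)-P(1)\ge1/4$, and these values of $P$ lie in $[-1/8,9/8]$. Fact 6 gives $\deg P\ge\sqrt{W/6}=D$.

So the vector $(a_0,\dots,a_W)$ is at $\ell_\infty$ distance more than $1/8$ from the polynomials of degree less than $D$. By duality, there are real numbers $\mu_0,\dots,\mu_W$ that annihilate those polynomials and satisfy $\sum_w|\mu_w|=1$ and $\sum_w\mu_wa_w>1/8$. The polynomial $\mu(z)=\sum_w\mu_wz^w$ has the first three properties. Moreover,
$$\mu(z)=\sum_{j\ge D}m_j(z-1)^j,\qquad|m_j|=\Big|\sum_w\mu_w\binom wj\Big|\le\frac{W^j}{j!}.$$

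Let $P_\kappa$ be the Poisson mass function. The coefficients of $(z-1)^je^{\kappa(z-1)}$ are the numbers $\partial_\kappa^jP_\kappa(w)$. Direct summation gives
$$\sum_w\frac{P_{\kappa+u}(w)P_{\kappa+v}(w)}{P_\kappa(w)}=e^{uv/\kappa}.$$
Comparing coefficients of $u^jv^j$ shows that $\sum_w(\partial_\kappa^jP_\kappa(w))^2/P_\kappa(w)=j!/\kappa^j$. By Cauchy–Schwarz, $\|(z-1)^je^{\kappa(z-1)}\|_1\le\sqrt{j!/\kappa^j}$. Using $j!\ge(j/e)^j$, we conclude that
$$\big\|\mu(z)e^{\kappa(z-1)}\big\|_1\le\sum_{j\ge D}\Big(\frac{eW^2}{j\kappa}\Big)^{j/2}\le\sum_{j\ge D}\Big(\frac{36e}{400}\Big)^{j/2}\le2^{1-D}.\qquad∎$$

### 5.3 Completing the proof of Theorem 2

Let $t$ be the largest even integer with $8^{-t}\ge\epsilon$. Then $t\ge2$ and $t=\Theta(\ln(1/\epsilon))$. Put $D=\lfloor(K/(400t))^{1/3}\rfloor$.

We use the two-point method. Suppose $p^+$ and $p^-$ give fidelities more than $2\epsilon$ apart, and the distributions $p^\pm*\mathrm{Poi}(K)$ are within total variation distance $\tau$. Then $m\ge1/(3\tau)$.

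**Case 1: $D\ge2$.** Take $\mu$ from Lemma 16 with $\kappa=K/t$, and let $\nu=\mu^t$. Then $\|\nu\|_1\le1$ and $\nu(1)=0$. Since $t$ is even, Jensen's inequality gives
$$\sum_w\nu_wa_w=\mathbb E[\mu(\mathbf z)^t]>8^{-t}\ge\epsilon .$$
By submultiplicativity, $\|\nu(z)e^{K(z-1)}\|_1\le2^{-(D-1)t}$.

Let $\nu^\pm$ be the positive and negative parts of the coefficient sequence of $\nu$. Each has mass $\|\nu\|_1/2$. Define $p^\pm$ to be $2\nu^\pm$ with additional mass $1-\|\nu\|_1$ at $0$. These are probability distributions, and $p^+-p^-=2\nu$. Their fidelities differ by more than $2\epsilon$, and $\tau\le2^{-(D-1)t}$. Since $(D-1)t\ge2$,
$$m\ge\tfrac13\,2^{(D-1)t}\ge2^{(D-1)t/5}=\exp\big(\Omega(K^{1/3}t^{2/3})\big).$$

**Case 2: $D\le1$.** Now $K<3200t$, so $K^{1/3}t^{2/3}=O(\ln(1/\epsilon))$. Let $p^+$ be the point mass at $0$, and obtain $p^-$ by moving mass $5\epsilon$ to $1$. The fidelities differ by at least $2.5\epsilon$, and $\tau\le5\epsilon$. Hence $m\ge1/(15\epsilon)\ge\epsilon^{-1/3}$, which is again $\exp(\Omega(K^{1/3}t^{2/3}))$.

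Since $K\ge\delta n/2$, Theorem 2 follows. ∎

## 6 Targets without a large gap

In this section we prove Theorem 4. Constants may depend on $\delta$, and we write $\mathcal N=\mathcal N_r^{\otimes n}$.

### 6.1 Gap $1/n$ does not suffice

Let $n\ge8$ be even, and let $S_x,S_y,S_z$ be the total spin operators. Take
$$H=-\frac1{2n}\sum_{i<j}\big(\sigma_1^{(i)}\sigma_1^{(j)}+\sigma_2^{(i)}\sigma_2^{(j)}\big)=\frac12-\frac{S_x^2+S_y^2}n .$$
This satisfies (1). At total spin $J$ and $S_z=M$, its eigenvalue is $\frac12-(J(J+1)-M^2)/n$. So the unique ground state $\psi$ is the Dicke state with $J=n/2$ and $M=0$, and the gap is $1/n$.

*Two states with different fidelities.* Let $\mathbf a,\mathbf a'$ be independent outcomes of measuring $S_x$ on $\psi$. Then $\mathbb E[(\mathbf a-\mathbf a')^2]=J(J+1)\ge n^2/4$ and $|\mathbf a-\mathbf a'|\le n$. It follows that
$$\Pr[|\mathbf a-\mathbf a'|\ge n/4]\ge3/16.\tag{9}$$

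Write $e^{i\phi S_x}\psi e^{-i\phi S_x}=\sum_{|u|\le n}e^{iu\phi}\psi_u$. Then $\|\psi_u\|_1\le1$ and $\langle\psi|\psi_u|\psi\rangle=\Pr[\mathbf a-\mathbf a'=u]$. Averaging over $\phi$ with a Fejér kernel shows that $\rho_w=\sum_u\max(0,1-|u|/w)\,\psi_u$ is a state for each integer $w\ge1$.

Put $w=\lfloor n/8\rfloor$, $\rho^+=(\psi+\rho_w)/2$ and $\rho^-=\rho_{2w}$. Then $\rho^+-\rho^-=\sum_u\alpha_u\psi_u$ with $0\le\alpha_u\le1/2$. Here $\alpha_u=0$ for $|u|\le w$, and $\alpha_u=1/2$ for $|u|\ge2w$. By (9), the two fidelities differ by at least $3/32$.

*Noise makes them indistinguishable.* It remains to show that $\|\mathcal N(\psi_u)\|_1\le e^{-\Omega(n)}$ for $|u|\ge n/8$. We adapt the classical-simulation idea from noisy metrology [DKG12].

Let $\kappa=2r/(1+r)<1$. Let $\mathcal D$ be the one-qubit channel that multiplies off-diagonal entries in the $\sigma_1$ basis by $\kappa$. The map with Pauli eigenvalues $(r,r/\kappa,r/\kappa)$ is a channel, and its composition with $\mathcal D$ is $\mathcal N_r$. So it suffices to bound $\|\mathcal D^{\otimes n}(\psi_u)\|_1$.

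Let $P(\phi)=\sum_{j\in\mathbb Z}\kappa^{|j|}e^{ij\phi}\ge(1-\kappa)/2$ be the Poisson kernel. For $|\lambda|\le1$, define
$$f_\lambda(\phi)=P(\phi)+\kappa(e^\lambda-1)e^{-i\phi}+\kappa(e^{-\lambda}-1)e^{i\phi}.$$
With integrals taken against the uniform probability measure on the circle, Cauchy–Schwarz gives
$$\Big(\int|f_\lambda|\Big)^2\le\int\frac{|f_\lambda|^2}P=1+\int\frac{|f_\lambda-P|^2}P=1+O(\lambda^2).$$
Integrate conjugation by $e^{i\phi\sigma_1/2}$ against $f_\lambda$. The resulting map fixes diagonal entries and multiplies the two off-diagonal entries by $\kappa e^{\pm\lambda}$. Its $n$th tensor power sends $\psi_u$ to $e^{\lambda u}\mathcal D^{\otimes n}(\psi_u)$. That tensor power is a combination of unitary conjugations with total absolute weight $e^{O(n\lambda^2)}$. Hence
$$\|\mathcal D^{\otimes n}(\psi_u)\|_1\le e^{-\lambda u+O(n\lambda^2)}.$$
Taking $\lambda$ to be a small constant with the sign of $u$ proves part 1 of Theorem 4. ∎

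### 6.2 Random targets

**Lemma 17.** *Fix real numbers $a(C)$ for $C\in\{0,1,2,3\}^n$. For Haar-random $\psi$, with probability $1-o(1)$,*
$$\Big\|\sum_Ca(C)\,\sigma_C\psi\sigma_C\Big\|\le12n\max\Big\{\max_C|a(C)|,\ 2^{-n}\sum_C|a(C)|\Big\}.$$

*Proof.* Replacing $a$ by $|a|$ cannot decrease the norm, so assume $a\ge0$. Write $|\psi\rangle=\boldsymbol\xi/\|\boldsymbol\xi\|$, where the entries of $\boldsymbol\xi$ have independent standard Gaussian real and imaginary parts.

Let $\mathbf W$ have columns $\sqrt{a(C)}\,\sigma_C\boldsymbol\xi$, so that the operator in question is $\mathbf W\mathbf W^\dagger/\|\boldsymbol\xi\|^2$. We have $\mathbf W=\sum_x\boldsymbol\xi_xA_x$, where $A_x$ has columns $\sqrt{a(C)}\,\sigma_C|x\rangle$, and
$$\sum_xA_xA_x^\dagger=\Big(\sum_Ca(C)\Big)I,\qquad\sum_xA_x^\dagger A_x=2^n\operatorname{diag}(a).$$
Apply Fact 7 with $v=2\max\{\sum_Ca(C),\,2^n\max_Ca(C)\}$ and $t^2=6nv$. Finally, $\|\boldsymbol\xi\|^2\ge2^n$ with probability $1-o(1)$. ∎

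Let $q$ be the distribution of the Pauli error $\mathbf e$ applied by $\mathcal N$, and put $p=3\delta/4$.

**Below the threshold.** Suppose $h(\delta)<1$. We construct a classical estimator supported on typical errors, and then convert it into an observable.

For a string $B$, define
$$g_\beta(B)=\prod_j\Big(1-(1-e^{-\beta})\frac{1[B_j\ne0]-p}r\Big).$$
Since $\Pr[C_j\oplus\mathbf e_j\ne0]=p+r\cdot1[C_j\ne0]$, we have $\mathbb E[g_\beta(C\oplus\mathbf e)]=e^{-\beta|C|}$. For small $\beta\ge0$,
$$\ln g_\beta(B)=-\beta(|B|-pn)/r+O(n\beta^2).\tag{10}$$
As in Proposition 12, it follows that $\mathbb E[g_\beta(C\oplus\mathbf e)^2]\le e^{O(n\beta^2)}$.

Put $L=n^{1/3}\ln^{2/3}n$ and $\omega=(nL)^{-1/2}$. Take $Q$ from Lemma 13(b) with $\eta=\omega$ and $\epsilon=n^{-4}$. Its degree is $O(L)$. Write $y^{\lceil L\rceil}Q(y)=\sum_i\alpha_iy^i$, and let $g=\sum_i\alpha_ig_{i\omega}$. For every $C$,
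$$\big|\mathbb E[g(C\oplus\mathbf e)]-1[C=0^n]\big|\le n^{-4},\qquad\mathbb E[g(C\oplus\mathbf e)^2]\le e^{O(L)}.\tag{11}$$

Let $u(B)=(|B|-pn)/\sqrt{nL}$, and set $\tilde g=g\cdot1[|u|\le A]$ for a large constant $A$. All indices $i$ with $\alpha_i\ne0$ lie between $L$ and $O(L)$. So (10) gives $|\tilde g|\le e^{O(L)}$. It also gives $|g|\le e^{-L}$ wherever $u>A$, once $A$ is large enough.

For every $C$, Hoeffding's inequality gives $\Pr[u(C\oplus\mathbf e)<-A]\le e^{-2A^2L}$. By Cauchy–Schwarz and (11), this event contributes at most $e^{-L}$ to the mean of $g$ when $A$ is large. Therefore the function
$$a(C)=\mathbb E[\tilde g(C\oplus\mathbf e)]-1[C=0^n]$$
satisfies $\max_C|a(C)|\le2n^{-4}$ for large $n$.

The support of $\tilde g$ has size at most $2^{(h(\delta)+o(1))n}$. Convolution with $q$ does not increase the $\ell_1$ norm. So both $\sum_B|\tilde g(B)|$ and $\sum_C|a(C)|$ are at most $2^{(1-\Omega(1))n}$.

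Define the observable $G=\sum_B\tilde g(B)\,\sigma_B\psi\sigma_B$. Then $\mathcal N(G)-\psi=\sum_Ca(C)\,\sigma_C\psi\sigma_C$. Two applications of Lemma 17 show that, with probability $1-o(1)$,
$$\|G\|\le e^{O(L)}\qquad\text{and}\qquad\|\mathcal N(G)-\psi\|=O(n^{-3}).$$
For every $\rho$, measuring $G$ on $\mathcal N(\rho)$ gives an outcome with mean $\operatorname{tr}(\mathcal N(G)\rho)=\langle\psi|\rho|\psi\rangle\pm O(n^{-3})$. Averaging $e^{O(L)}$ outcomes achieves precision $1/n$. This measurement acts on all $n$ qubits at once, and we do not claim that it is efficient.

**Above the threshold.** Suppose $h(\delta)>1$, and fix $h'$ with $1<h'<h(\delta)$. Let $q'$ be $q$ conditioned on the event $q(\mathbf e)\le2^{-h'n}$. By Hoeffding's inequality, this event has probability $1-2^{-\Omega(n)}$. So the corresponding Pauli channel $\mathcal N'$ satisfies $\|\mathcal N(\psi)-\mathcal N'(\psi)\|_1\le2^{-\Omega(n)}$.

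For $C\ne0^n$, the Haar average of $\langle\psi|\sigma_C|\psi\rangle^2$ is $1/(2^n+1)$. Hence, for large $n$,
$$\mathbb E\big\|\mathcal N'(\psi)-2^{-n}I\big\|_2^2\le\sum_Cq'(C)^2\le2\cdot2^{-h'n}.$$
Now use $\|\cdot\|_1\le2^{n/2}\|\cdot\|_2$ and Markov's inequality. With probability $1-o(1)$, the state $\mathcal N(\psi)$ is within $2^{-\Omega(n)}$ of $\mathcal N(2^{-n}I)=2^{-n}I$ in trace norm. The inputs $\psi$ and $2^{-n}I$ have fidelities $1$ and $2^{-n}$, and distinguishing them takes $\exp(\Omega(n))$ copies. This completes the proof of Theorem 4. ∎
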